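# A randomised oracle-polynomial algorithm for finite and semialgebraic surrogate duals in almost linear memory

Claude

*Autonomous unpublished manuscript*

Cutting-plane methods for the surrogate dual of a program with $m$ constraints store about $m^2$ numbers, while subgradient methods store $O(m)$ but converge slowly. A randomised method is described which, for any fixed $\delta>0$, stores $O(m^{1+\delta}L^2+h)$ bits and solves a number of sub-problems polynomial in $m$, $h$ and $L=\log(mh/\epsilon)$. Here $\epsilon$ is the accuracy in multiplier space, and $h$ is the logarithm of the size of a finite program, or of a degree bound for a semialgebraic one. Sub-problems must be solved exactly, with ties broken in a fixed order. The solver's workspace, a write-only query tape and a re-readable random string are not counted as storage. The same bounds hold for minimising a Lipschitz convex function with semialgebraic level sets.

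*Key words:* Surrogate Duality, Constraint Dropping, Quasi-convex Programming, Oracle Complexity, Memory.

## 1. Introduction

Finding the strongest surrogate constraint [13] means maximising a quasiconcave function of the multipliers [14]. Dyer [11] gave two algorithms for this. The first accumulates cutting planes, and he regarded the need to keep them as a defect, which his Proposition 18 partly removes. The second, a quasi-subgradient method, keeps only a few vectors. He asked for rates of convergence and suggested that hybrids might exist.

The two extremes are now understood. Suitable cutting-plane methods need only polynomially many sub-problems, as Boros [6] showed for 0–1 programs, but they store a matrix. The quasi-subgradient method needs about $\epsilon^{-2}$ sub-problems to reach a level set of radius $\epsilon$ [16]. The question considered here is whether a hybrid can be polynomial while keeping almost none of its cuts.

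Woodworth and Srebro [21] asked the corresponding question for convex minimisation in $R^d$. Marsden et al. [17] proved that nearly linear memory rules out a nearly linear number of oracle calls, and stronger trade-offs appear in [4, 8, 18]. The closest positive result known to me is that of Blanchard, Zhang and Jaillet [5]. It uses $O((d^2/p)\log(1/\epsilon))$ bits and $O((C(d/p)\log(1/\epsilon))^p)$ calls, so that saving a power of $d$ in memory costs exponentially many calls. For a separation oracle whose answers may vary with the iteration, Blanchard [3] showed that nearly linear memory forces a power of $1/\epsilon$ calls; see also [22].

It is shown below that, for finite and semialgebraic programs, a randomised method can be polynomial while storing $O(m^\delta+L)$ vectors and a few long scalars. The level sets may have exponentially many faces, which may be curved, and no concavity is needed. This answers the question of [21] for convex functions with semialgebraic level sets, if randomisation and memory $d^{1+\delta}$ are allowed.

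The method stores the location of a few places at which a level set is curved, and recovers the shape of the set from them whenever it is wanted. Section 2 states the results and some basic tools. Section 3 shows that a few random directions imitate smoothing in all directions, even about a point chosen with knowledge of them. Section 4 shows how to measure curvature. These facts are combined in Section 5, and Section 6 gives the algorithm.

## 2. The problem

### 2.1. Definitions and results

Consider

$$\text{(P)}\qquad \min\{f(x): x\in X,\ g(x)\le 0\},$$

where $X\subset R^n$ is compact, $f$ is lower semicontinuous and $g:X\to R^m$ is continuous, with $m\geq2$. For $u$ in $S=\{u\ge0:\sum u_i=1\}$ let

$$w(u)=\min\{f(x):x\in X,\ u^tg(x)\le0\}.$$

The surrogate dual is to maximise $w$ on $S$.

It is convenient to treat a more general problem. An *ordered problem* is a map $\omega$ from the open unit ball of $R^d$ to a totally ordered set, whose level sets $K(t)=\{z:\omega(z)\ge t\}$ are convex. It has *complexity* $h\ge1$ if every section of a level set by an affine subspace of dimension at most three is a Boolean combination of sign conditions on at most $2^h$ polynomials of degree at most $2^h$. The coefficients are arbitrary reals.

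For $0<\epsilon\le\frac12$ put $L=\lceil\log_2(dh/\epsilon)\rceil$, and let $b$ be a large constant multiple of $L$. The oracle answers two kinds of question.

(i) Given two dyadic points, it compares their values of $\omega$.

(ii) Given a point $z$ with $O(L)$ binary places, it returns, to $b$ places, a unit vector $\nu$ such that $\nu^t(y-z)\ge-2^{-b}$ for all $y\in K(\omega(z))$. Alternatively it declares $z$ a solution, which ends the computation.

Questions are written on a write-only tape. The algorithm may re-read a string of random bits. All its other storage is counted.

**Theorem 1.** *Fix $0<\delta\le1$. There is a randomised algorithm for ordered problems of complexity $h$ which uses $O(d^{1+\delta}L^2+h)$ bits, and $(dhL)^{O(1)}$ time and oracle calls. With probability at least $9/10$ it returns a declared solution, or a point $z$ such that $K(\omega(z))$ contains no ball of radius $\epsilon$. The constants, including the exponent, depend only on $\delta$.*

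To apply this to (P), order $X$ by the value of $f$, breaking ties lexicographically, and write $\prec$ for this order. Let $x(u)$ be the first point of $X$ with $u^tg(x)\le0$. The *label* of $u$ is the pair $(x(u),u^tg(x(u)))$, and labels are compared lexicographically. If $x(u)$ does not exist, $u$ has a label above all others. A *call* solves at most two sub-problems exactly, and either compares their labels or reports the normalised direction of a cut $g(x(u))$.

One result on quantifier elimination is needed [2]. Take a first-order formula with a bounded number of free variables, involving $s\ge2$ real polynomials of degree at most $\Delta\ge2$. If it has one block of $n$ quantifiers, its solution set can be described without quantifiers by polynomials whose number and degree are $(s\Delta)^{O(n)}$. If its total number of variables is bounded, the bound is $(s\Delta)^{O(1)}$.

**Theorem 2.** *Suppose that either*

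(a) *$X$ is finite, and $h=\lceil\log_2(|X|+m)\rceil$, or*

(b) *$X$ is described by $s$ polynomials, these and $f,g_1,\dots,g_m$ are polynomials of degree at most $\Delta\ge2$, and $h$ is a suitable constant multiple of $n\log((s+n)\Delta)+\log m$.*

*For fixed $\delta>0$, a randomised algorithm using $O(m^{1+\delta}L^2+h)$ bits and $(mhL)^{O(1)}$ calls finds, with probability at least $9/10$, a multiplier $u\in S$ with the following property: $w(u)>\alpha$ for every $\alpha$ such that $\{v\in S:w(v)>\alpha\}$ contains an $(m-1)$-dimensional ball of radius $\epsilon$.*

**Proof.** Use the first $d=m-1$ multipliers as coordinates on $\sum u_i=1$. If $u\notin S$, give it the label $(i,u_i)$, where $u_i$ is its first negative component. These labels are ordered lexicographically, below all the others. Their level sets are polyhedra, and the gradient of $u_i$ answers (ii).

The level set of a label $(x,\theta)$ is

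$$\{v\in S:\ v^tg(y)>0\text{ for all }y\prec x,\ \ v^tg(x)\ge\theta\}.$$

This is convex. It has complexity $O(h)$, directly in case (a) and by quantifier elimination in case (b). The same holds for the top label.

The gradient of $v\mapsto v^tg(x(u))$ answers (ii) unless it vanishes. In that event the components of $g(x(u))$ are equal, hence nonpositive, so $x(u)$ is feasible in (P) and $u$ is optimal. Such a $u$ is declared a solution, as is any $u$ with the top label.

Apply Theorem 1 with radius $\epsilon/(2\sqrt m)$. If the resulting $u$ lies outside $S$, or has $w(u)\le\alpha$, its level set contains $\{v:w(v)>\alpha\}$. That set then contains no ball of radius $\epsilon$. (If $u\notin S$, any point of $S$ may therefore be returned.) ∎

This is the guarantee given by stopping the first algorithm of [11] when its radius falls below $\epsilon$. For a 0–1 program, $h=O(n+\log m)$, which is about the space needed for one solution.

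**Corollary 1.** *Let $F$ be convex and 1-Lipschitz on the unit ball, with sublevel sets of complexity $h$. Given an oracle for values and subgradients, $F$ can be minimised to within $3\epsilon$, with the resources and probability of Theorem 1.*

**Proof.** Let $-\omega$ be $F$ rounded upwards to $2b$ places. A subgradient of length at most $\epsilon$ identifies a solution. Any other, negated and normalised, answers (ii). Finally, $\{F\le\min F+3\epsilon\}$ contains a ball of radius $\epsilon$ inside the open unit ball. ∎

For example, $h=O(\log N)$ for the maximum of $N$ affine functions, and for the largest eigenvalue of a symmetric $N\times N$ matrix depending affinely on $z$.

### 2.2. Basic tools

Let $D=CdhL$, with $C$ large in terms of $\delta$. A quantity is *polynomial* if it is at most $D^{O(1)}$. An event is *likely* if it fails with probability $O(D^{-3})$.

Stored numbers have $O(L)$ bits unless stated otherwise. All changes of coordinates below, and their inverses, have norm $2^{O(L)}$, and only boundedly many are composed. Rounding errors can thus be made smaller than any fixed power of $2^{-L}$ by increasing $b$. Such errors are called *negligible*.

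Extend $\omega$ to $R^d$ by ranking points with $|z|\ge1$ below all others, in the order of $-|z|$. Let $K$ be a level set within the closed unit ball, containing a ball of radius $2^{-O(L)}$ about a stored *centre* $o$. The set $K$ is specified by storing a point with the appropriate value of $\omega$. Define

$$\kappa(v)=\inf\{t>0:o+v/t\in K\},\qquad \phi(v)=\max\{\kappa(v),\kappa(-v)\}.$$

Then $\phi$ is a norm.

As usual [15], bisection gives $\kappa(v)$ to $N$ places with $O(N+L)$ comparisons. It needs only $O(N+L)$ extra bits if the coordinates of $v$ can be produced one at a time. Let $z$ be the last point outside $K$ in a $b$-place bisection, and let $\nu$ answer (ii) there. Since $K\subseteq K(\omega(z))$, the vector $\nu/(\nu^t(z-o)-2^{-b})$ satisfies the subgradient inequality for $\kappa$ at $v$ with negligible error. Hence the subgradient method, or its stochastic form [19], solves the auxiliary convex problems below to any inverse polynomial accuracy, in polynomial time and $O(dL)$ extra bits.

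A matrix with $O(L)$-bit entries is *regenerable* if each entry can be recomputed, always with the same result, from the stored data, the random string and the oracle, in polynomial time and $O(dL+h)$ extra bits. A matrix $P$ *rounds $\phi$ within $\rho$* if

$$|v|/\rho\le\phi(Pv)\le|v|\quad\text{for all }v.$$

**Lemma 1.** *If $Q$ is regenerable and positive definite, with eigenvalues $2^{\pm O(L)}$, then a matrix $P$ with $P^tQP=I$ is regenerable up to negligible error.*

**Proof.** By the Gram–Schmidt formula, each entry of a triangular such $P$ is a signed minor of $Q$ divided by the square root of a product of two minors. After scaling, these are integers of $O(dL)$ bits. Modulo a prime exceeding $d$, a determinant follows from the traces of the first $d$ powers by Newton's identities, as in [9]. Each trace needs only matrix–vector products. The residues for $O(dL)$ small primes are combined one at a time by the Chinese remainder theorem. ∎

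The next result prevents the quality of rounding from decaying between iterations.

**Proposition 1.** *From a regenerable matrix which rounds $\phi$ within a polynomial $\rho$, one obtains a regenerable matrix which is likely to round $\phi$ within $D^4$.*

**Proof.** Change coordinates so that $|v|/\rho\le\phi(v)\le|v|$, and put $t=\sqrt\rho$. For a standard normal vector $\zeta$, let $y(\zeta)$ minimise $t\phi(y)+\frac12|y-\zeta|^2$. This map is a 1-Lipschitz gradient of a convex function. So $\Pi=E[y\zeta^t]=E\nabla y$ is symmetric, with $0\preceq\Pi\preceq I$.

Since $\zeta-y\in t\,\partial\phi(y)$, we have $t\phi(y)=y^t(\zeta-y)\le|\zeta|^2$ and $|v^t(\zeta-y)|\le t\phi(v)$. Therefore

$$\phi(\Pi v)\le 2d|v|/t,\qquad |v-\Pi v|\le t\phi(v).$$

Let $P=(I+t\Pi)/(4d)$. Then $\phi(Pv)\le\frac34|v|$. Writing $z=Pv$ as $\Pi z+(z-\Pi z)$ gives

$$|v|\le4d\,(|z|/t+t\phi(z))\le 8d\sqrt\rho\,\phi(z).$$

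Replace $\Pi$ by an average over polynomially many $\zeta$ read from the random string, each $y(\zeta)$ being found by the subgradient method. This average is regenerable, and by Chebyshev's inequality it is likely to be within $1/(4\rho)$ of $\Pi$. The resulting $P$ rounds $\phi$ within $16d\sqrt\rho$. A bounded number of repetitions brings this below $D^4$. ∎

Let $G_r$ denote convolution with the normal density $\Gamma_r$ of covariance $r^2I$. For bounded $F$, the function $G_\beta F$ has Lipschitz constant at most $\|F\|_\infty/\beta$. Hence

$$\|G_\beta(I-G_r)F\|_\infty\le\sqrt d\,(r/\beta)\|F\|_\infty.\tag{1}$$

A convex function $\psi$ has a second-order expansion almost everywhere. Its matrix $\nabla^2\psi$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite measure [12, Chapter 6]. If $\psi$ is 1-Lipschitz, differentiation of the kernel gives

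$$G_r\nabla^2\psi\preceq\nabla^2G_r\psi,\qquad \operatorname{tr}\nabla^2G_r\psi\le\sqrt d/r,\tag{2}$$

and shows that $\nabla^2G_r\psi$ is $(2/r^2)$-Lipschitz.

## 3. Averages over a few random directions

Averaging over a random subspace through a fixed point removes the fine detail of a function. The point used below is not fixed, since it will be optimised after the subspace is known, and it might settle where the detail survives. The following result excludes this when the directions are taken at several widely separated scales. Related statements about all translates of a random subspace occur in work on Besicovitch sets [7] and linear hashing [1, 10], which suggested the amplification in the proof.

Fix positive integers $J$ and $q$, with $D$ large in terms of them. Let $k$ be a multiple of 8 with $k\ge8\max\{d^{1/J},q\log_2D\}$. Let $W_0,\dots,W_J$ be independent $d\times k$ matrices of standard normal entries. Given positive $\beta_0,\dots,\beta_J$, put

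$$r=\beta_0/D^2,\qquad T=I-(I-G_r)^q.$$

Thus $T$ is a combination of operators $G_{r'}$ with $r'\ge r$, and its coefficients have absolute sum less than $2^q$.

**Proposition 2.** *Let $x$ be a random point such that*

(a) *$x$ lies in a fixed cube and, given $W_0,\dots,W_J$, has density at most $D^{qd/4}$ times the uniform density on that cube;*

(b) *for each $l<J$ there is a random point $x_l$, with $(x_l,W_{l+1},\dots,W_J)$ independent of $(W_0,\dots,W_l)$, such that $|x-x_l|\le\beta_{l+1}/(8d^2)$ except with probability $D^{-q}$.*

*Let $\mu$ be the law, given $x$ and the $W_l$, of $x+\sum_l\beta_lW_l\sigma_l$, where the $\sigma_l$ are independent standard normal vectors in $R^k$. Then every fixed Borel function $F$ with $|F|\le1$ satisfies*

$$E\Big|\int(F-TF)\,d\mu\Big|\le D^{-q/10}.$$

**Proof.** Put $F'=(I-G_r)^qF$, so $|F'|\le2^q$. Observe that a standard normal vector in $R^k$ lies within distance 1 of a given subspace of dimension at most $k/2$ with probability at most $2^{-k/4}\le D^{-2q}$.

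Sets $E_0,\dots,E_J$ will be defined such that any fixed $z$ lies in $E_l$ with probability at most $\pi_l$, where

$$\pi_0=D^{-q/2},\qquad\pi_{l+1}=\pi_l^{k/8}.$$

In particular $\pi_J\le\pi_0^d$.

Let $M(z)=E_\sigma F'(z+\beta_0W_0\sigma)$. Given $\sigma,\sigma'$ and $W_0\sigma$, the vector $W_0\sigma'$ is spherical normal, with standard deviation equal to the distance of $\sigma'$ from the span of $\sigma$. Splitting $G_\beta$ into $q$ equal factors and using (1) shows that $|G_\beta F'|\le(\sqrt{dq}/D^2)^q$ for $\beta\ge\beta_0$. Hence

$$EM(z)^2\le2^q(\sqrt{dq}/D^2)^q+4^qD^{-2q}\le2D^{-q}.$$

So $E_0=\{z:|M(z)|>2D^{-q/4}\}$ has the required property.

Given $E_l$ with $l<J$, take an independent, uniformly shifted grid of cubes of side $\beta_{l+1}/(2d)$. Call a cube *heavy* if $E_l$ occupies more than a fraction $\sqrt{\pi_l}$ of it. By Markov's inequality a given cube is heavy with probability at most $\sqrt{\pi_l}$. Let $E'_l$ be the part of $E_l$ outside the heavy cubes.

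A spherical normal density of standard deviation at least $\beta_{l+1}$ has upper Riemann sum at most $(1+1/(2d))^d<2$ on this grid. It therefore gives $E'_l$ probability at most $2\sqrt{\pi_l}$, wherever it is centred. Put $p=4\pi_0^{1/4}$ and

$$E_{l+1}=\{z:\Pr\nolimits_\sigma(z+\beta_{l+1}W_{l+1}\sigma\in E'_l)\ge p\}.$$

Fix $z$ and draw $k/2$ independent copies of $\sigma$. Consider the event that each gives a point of $E'_l$, and each is at distance at least 1 from the span of its predecessors. If $z\in E_{l+1}$, this has probability at least $(p/2)^{k/2}$ over the copies. For fixed copies, successive conditioning shows that it has probability at most $(2\sqrt{\pi_l})^{k/2}$ over $W_{l+1}$. Thus

$$\Pr(z\in E_{l+1})\le(4\sqrt{\pi_l}/p)^{k/2}\le\pi_{l+1}.$$

Now put $y_l=x+\sum_{i>l}\beta_iW_i\sigma_i$. By (b), except with probability $D^{-q}$, the point $y_l$ is within $\beta_{l+1}/(8d^2)$ of a point independent of $E_l$ and its grid. The expected number of cubes within that distance of the latter point is at most $(1+1/(2d))^d<2$. So $y_l$ lies in a heavy cube with probability at most $2\sqrt{\pi_l}+D^{-q}$. Since $\sigma_{l+1}$ is independent of everything else,

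$$\Pr(y_l\in E_l)\le2\sqrt{\pi_l}+D^{-q}+p+\Pr(y_{l+1}\in E_{l+1}).$$

Finally $y_J=x$, and (a) gives $\Pr(x\in E_J)\le D^{qd/4}\pi_J\le D^{-q/4}$. Hence $\Pr(y_0\in E_0)=O(D^{-q/8})$. The expectation in the proposition is at most

$$E|M(y_0)|\le2D^{-q/4}+2^q\Pr(y_0\in E_0)\le D^{-q/10}.\qquad∎$$

## 4. Measuring curvature

The pointwise Hessian of a polyhedral norm vanishes almost everywhere, all its curvature being on ridges. This curvature becomes visible after a Moreau regularisation along just one random direction $\xi$. For $a>0$ put $\lambda=a/\sqrt d$, $a'=a\sqrt{1+1/d}$ and

$$\phi_\xi(z)=\min_\tau\{\phi(z+\tau\xi)+\tau^2/(2\lambda)\}.$$

If $\phi$ is convex and 1-Lipschitz, so is $\phi_\xi$.

**Lemma 2.** *Let $\phi$ be convex and 1-Lipschitz, and let $\gamma>0$. Suppose that $\xi$ takes finitely many values, that $|\xi|\le1$, and that $\Pr(|e^t\xi|\le\gamma)\le3d\gamma$ for every unit vector $e$. Then there are Borel matrix functions $A_\xi$ with*

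$$0\preceq A_\xi\preceq\nabla^2\phi_\xi\ \text{ a.e.},\qquad\operatorname{tr}A_\xi\le d/(\gamma^2\lambda),$$

*and with the following property. If $e_\xi(y)$ is the least nonnegative number such that $3G_{a'}A_\xi(y)\succeq\nabla^2G_a\phi(y)-e_\xi(y)I$, then*

$$E\,e_\xi(y)\le3d\gamma\operatorname{tr}\nabla^2G_a\phi(y)\quad\text{for all }y.$$

**Proof.** Suppose first that $\phi$ is smooth, with Hessian $H(y)$. The map $Z(y)=y+\lambda(\xi^t\nabla\phi(y))\xi$ is increasing along each line parallel to $\xi$. It is a diffeomorphism with Jacobian $j=1+\lambda\xi^tH\xi$. The minimum defining $\phi_\xi(Z(y))$ occurs at the point $y$, so $\nabla\phi_\xi(Z(y))=\nabla\phi(y)$. Differentiating, and using $H\xi\xi^tH\preceq(\xi^tH\xi)H$, gives

$$\nabla^2\phi_\xi(Z(y))=H-\lambda H\xi\xi^tH/j\succeq H/j.$$

Call $y$ *good* if $\xi^tH\xi\ge\gamma^2\operatorname{tr}H/d$. Taking $e$ to be a leading eigenvector of $H$ shows that a given $y$ fails to be good with probability at most $3d\gamma$. Define $A_\xi(Z(y))$ to be $H/j$ for good $y$, and zero otherwise. The trace bound follows.

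If $|v'|\le\lambda$, then $|v+v'|^2/a'^2\le|v|^2/a^2+1$, whence $3\Gamma_{a'}(v+v')\ge\Gamma_a(v)$. Since $|Z(y)-y|\le\lambda$, a change of variables gives $3G_{a'}A_\xi\succeq G_a(H1_{\rm good})$. Thus $e_\xi\le G_a(\operatorname{tr}H\,1_{\rm not\ good})$, and taking expectations proves the claim.

In general, apply this to $G_{1/i}\phi$. Pass to a subsequence on which each $A_\xi$ converges in the weak-* topology of $L^\infty$. The regularised functions converge uniformly, so the limit $A_\xi$ lies below the distributional Hessian of $\phi_\xi$, and hence below its absolutely continuous part. The matrices defining $e_\xi(y)$ converge pointwise, so the last inequality also persists. ∎

The following lemma is the only place where the complexity $h$ is used. It is stated in the original coordinates, for the norm $\phi$ of Section 2.2.

**Lemma 3.** *Let $y$ be uniform on a coordinate cube of side $2^{-b/2}$ within distance $2^{O(L)}$ of the origin. Except with negligible probability, $\nabla^2\phi_\xi(y)$ is determined with negligible error by $O(d^2)$ values of $\phi_\xi$, with arguments and values taken to $O(L+h)$ places.*

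**Proof.** Let $e$ be a coordinate vector or a sum of two. For any $z$, let $\psi(t)$ be $\phi_\xi(z+te)$, divided by a factor $2^{O(L)}$ which makes it 1-Lipschitz. This function depends only on the section of $K$ by $o+\operatorname{span}(z,e,\xi)$, and is semialgebraic.

Consider the points having no neighbourhood on which $\psi''$ exists, is continuous, and is either constant or strictly monotone. They form a finite set, defined from the section by a formula with a bounded number of variables. By quantifier elimination they divide the line into $N_0=2^{O(h)}$ intervals. On each interval $\psi''$ is monotone and nonnegative, with integral at most 2.

Let $0<s<1$. At distance at least $\sqrt s$ from the ends of an interval, $\psi''\le2/\sqrt s$. At distance at least $2\sqrt s$, the central second difference quotient with step $s$ differs from $\psi''(t)$ by at most $|\psi''(t+s)-\psi''(t-s)|$. By monotonicity, the integral of this bound over these points is at most $4\sqrt s$. So the error exceeds $s^{1/4}$ on a set of measure at most $8N_0s^{1/4}$ in the whole line.

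By Fubini's theorem, $y$ is exceptional for $e$ with probability $O(2^{b/2}N_0s^{1/4})$. Take $\log_2(1/s)$ to be a large multiple of $b+h$. The second derivatives in the directions $e$ determine the Hessian. The function is Lipschitz, so $O(b+h)$ places suffice for the quotients. ∎

Each value of $\phi_\xi$ requires only a one-dimensional convex search. Thus only boundedly many long scalars need be held at once.

## 5. Regenerating a level set

**Proposition 3.** *Suppose that a regenerable matrix $P$ rounds $\phi$ within $D^4$. Within the resources of Theorem 1, one can construct a record of $O(d^{1+\delta}L^2)$ bits for which the following is likely. From this record, without $P$, a matrix is regenerable which rounds $\phi$ within $D^{C_1}$, where $C_1$ depends only on $\delta$.*

**Proof.** Work in the coordinates given by $P$, so that $D^{-4}|v|\le\phi(v)\le|v|$. Put

$$J=\lceil1/\delta\rceil,\qquad \eta=D^{-14},\qquad\beta_J=D^{-2},\qquad\beta_l=D^{-21}\beta_{l+1}^2,$$

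$$r=\beta_0/D^2,\qquad\gamma=r^2,\qquad a=r^3.$$

Then $r\le D^{-27}$, and $1/r$ is a fixed power of $D$. Choose a constant $q$ with $D^{-q/10}\le r^{20}$, and let $k=8\lceil d^\delta+q\log_2D\rceil$. Draw $W_0,\dots,W_J$ as in Section 3. Their Frobenius norms are all at most $D$, except with probability less than $D^{-q}/2$.

*Choice of the point.* Let

$$\Psi(x)=E_\sigma\,G_a\phi\Big(x+\sum_l\beta_lW_l\sigma_l\Big).$$

When the norms are bounded as above, $|\Psi-\phi|\le1$. Take $c$ uniform on the cube of side $D^{-4}/\sqrt d$ centred at the origin, and let $x^*(c)$ minimise

$$\Psi(x)+\tfrac12\eta|x|^2-c^tx.$$

Comparison with $x=0$ gives $|x^*|\le4D^4$. The Jacobian of $x^*(c)$ is $(\nabla^2\Psi(x^*)+\eta I)^{-1}$. Integrating $\partial x_i^*/\partial c_i$ along the $i$th coordinate shows that its expected trace is at most $8d^{3/2}D^8$. By Markov's inequality it is likely that $\nabla^2\Psi(x^*)\succeq2\eta I$.

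Use the stochastic subgradient method on the ball of radius $4D^4$ to find $x^*$ within $r^7$, with failure probability at most $D^{-q}/2$. Add an independent vector uniform on a centred cube of side $r^7$, and call the result $x$. Define $\mu$ as in Proposition 2. Since $\nabla^2\Psi$ is $(2/a^2)$-Lipschitz, it is likely that

$$H:=\int\nabla^2G_a\phi\,d\mu=\nabla^2\Psi(x)\succeq\eta I.\tag{3}$$

Condition (a) of Proposition 2 holds, because $(10D^4/r^7)^d\le D^{qd/4}$. For (b), let $x_l$ be the exact minimiser when $W_0,\dots,W_l$ are replaced by zero. This changes $\Psi$ uniformly by at most $2D\beta_l$. Strong convexity then gives

$$|x^*-x_l|\le2\sqrt{D\beta_l/\eta}=2D^{-3}\beta_{l+1},$$

and (b) follows.

*The record.* Independently, take $\xi$ uniform on the centred cube of side $1/\sqrt d$. Adjust it so that $P\xi$ has $b$ places. It satisfies the conditions of Lemma 2. The record consists of the specification of $K$ and $o$, the vectors $Px$ and $P\xi$ and the matrices $PW_l$ to $b$ places, and a pointer to an unused part of the random string. Its size is $O(dkL)=O(d^{1+\delta}L^2)$.

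The record defines $N=\lceil r^{-18}\rceil$ sample points. In the original coordinates each is $Px+\sum_l\beta_lPW_l\sigma_l$, formed from the rounded data, plus an offset uniform on a centred cube of side $2^{-b/2}$. The $\sigma_l$ and the offsets are read from the random string.

Let $Q$ be the average of the Hessians of $\phi_\xi$ at these points, in the original coordinates, computed by Lemma 3 and rounded to $O(L)$ bits. This matrix is regenerable without $P$. Writing $y_i$ for the sample points in the present coordinates, it is likely that $P^tQP$ differs negligibly from $N^{-1}\sum\nabla^2\phi_\xi(y_i)$. It will be shown likely that

$$\tfrac15\eta I\preceq P^tQP\preceq2r^{-20}I.\tag{4}$$

Lemma 1 and a known scaling then complete the proof.

For a bounded function $F$, let $\bar F$ be its average over the offset. The offset is negligible in size, and the rounding is negligible relative to the offset. Consequently, given $x$, $\xi$ and the $W_l$,

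$$EF(y_i)=\int\bar F\,d\mu+(\text{negligible})\|F\|_\infty.$$

Since $\xi$ is independent of $\mu$, Proposition 2 applies to functions depending on $\xi$.

*The upper bound.* Let $F$ be the indicator of $\operatorname{tr}\nabla^2\phi_\xi>r^{-20}$. By (2), $|T\bar F|\le2^q\sqrt d\,r^{19}$. By Proposition 2 it is likely that $\int\bar F\,d\mu\le D^2r^{19}$. It is therefore likely that none of the $N$ points has $F(y_i)=1$.

*The lower bound.* Apply Proposition 2 to $\operatorname{tr}\nabla^2G_a\phi$, which is bounded by $\sqrt d/a$. With (2), this shows that $\operatorname{tr}H\le D^2/r$ is likely. Lemma 2 and Markov's inequality over $\xi$ then make it likely that $\int e_\xi\,d\mu\le D^7r$. Write $A=A_\xi$, and note that $\operatorname{tr}A\le r^{-8}$. The function $G_{a'}A$ has a polynomial Lipschitz constant, so the offset affects it negligibly. Thus (3) gives

$$\int G_{a'}\bar A\,d\mu\succeq\tfrac13(\eta-2D^7r)I.\tag{5}$$

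The smoothing in (5) must now be removed. Each operator occurring in $T$ has the form $G_{r/\sqrt2}G_{r'}$ with $r'\ge r/\sqrt2$. Since $A\preceq\nabla^2\phi_\xi$, (2) gives $\|G_{r'}\bar A\|\le\sqrt{2d}/r$. By (1), therefore,

$$\|T(I-G_{a'})\bar A\|\le2^{q+1}da'/r^2\le D^2r.$$

Apply Proposition 2 to the entries of $(I-G_{a'})\bar A$, which are bounded by $2r^{-8}$. It is then likely that

$$\Big\|\int(I-G_{a'})\bar A\,d\mu\Big\|\le2D^2r.$$

With (5), this gives $\int\bar A\,d\mu\succeq\frac14\eta I$.

The average of the $A(y_i)$ has mean square deviation at most $r^{-16}/N\le r^2$ in the Frobenius norm. It is thus likely to lie within $D^2r$ of its mean. Finally, $\nabla^2\phi_\xi(y_i)\succeq A(y_i)$ almost surely, because the $y_i$ have densities. This proves (4). ∎

## 6. A hybrid algorithm

The algorithm maintains a level set $K$, a centre $o$, and the record made in the previous iteration. Put

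$$\theta=1/(100d^2D^4),\qquad R=2\sqrt d/\theta,\qquad s=1/(4d^2).$$

**Algorithm**

*Step 0:* Let $K$ be the closed unit ball and $o=0$. The initial record represents the identity matrix.

*Step 1:* From the old record and Proposition 1, obtain $P$ rounding the current norm $\phi$ within $D^4$. Construct a new record by Proposition 3. In Steps 2 and 3, the vector $v$ stands for the point $o+Pv$.

*Step 2:* Minimise each of the $2d$ functions $\kappa(v)\pm\theta v_i$ over $|v|\le1$, to accuracy $\theta/(8\sqrt d)$. If some $v$ is found with value at most $-\theta/(4\sqrt d)$, put $z=v/(\theta|v|)$, move the centre to $z/(10d)$, and go to Step 4.

*Step 3:* Starting from $v=0$, repeat the following $\lceil4R^2/s^2\rceil+1$ times.

(a) Find the worst of the $2d$ points $v\pm se_i$, and call its value the *score* of $v$.

(b) Obtain the normal $\nu$ at that point, normalised in the present coordinates, and set $v\leftarrow v+\frac12s\nu$.

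Let $t$ be the best score obtained. Provided it is not below the current level, replace $K$ by $K(t)$, and move the centre to a $v$ with that score.

*Step 4:* Discard the old record and go to Step 1.

The algorithm runs for $C_2d^2L^2$ iterations, where $C_2$ is a suitable constant, and returns the point specifying $K$. It stops early if any routine exceeds its allotted time or storage.

Step 3 is the quasi-subgradient method with a constant step. Step 2 keeps the centre away from the boundary. Its progress is measured by the volume of the polar set $(K-o)^\circ$, the quantity underlying the universal barrier [20].

Both steps are analysed with one elementary fact. If a convex body has width $W$ in some direction, a slab of width $W'$ in that direction contains at most a fraction $dW'/W$ of its volume. This follows by joining the largest section to the two extreme points.

In the next two lemmas $P$ is assumed to round $\phi$ within $D^4$.

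**Lemma 4.** *A move in Step 2 at least halves the volume of $(K-o)^\circ$, and changes $\phi$ by at most a polynomial factor. If there is no move, then $K$ lies in $|v|\le R$.*

**Proof.** Suppose there is a move. Then $\kappa(z)\le1$ and $\phi(z)\ge100d^2$, so $\kappa(-z)\ge100d^2$. Put $y=z/(10d)$. The map $p\mapsto p/(1-p^ty)$ takes $K^\circ$ onto $(K-y)^\circ$, so

$$\operatorname{vol}(K-y)^\circ=\int_{K^\circ}(1-p^ty)^{-(d+1)}\,dp.$$

On $K^\circ$, the function $p^ty$ is at most $1/(10d)$, and its range includes $[-10d,0]$. Thus the integrand is at most $5/4$, and the part where $p^ty\ge-1$ has relative volume at most $0.11$. Elsewhere the integrand is at most $1/4$. The ratio of the volumes is therefore less than $0.4$.

Let $\phi'$ be the new norm. Contracting $K$ towards $z$ shows that $\phi'\le\phi/(1-1/(10d))$. Contracting it towards $-y/\phi(y)$ shows that $\phi\le(1+\phi(y))\phi'$, and $\phi(y)\le1/\theta$.

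If there is no move, each of the $2d$ minima exceeds $-\theta/(2\sqrt d)$. Every unit vector has a coordinate of size at least $1/\sqrt d$, so it satisfies $\kappa(v)\ge1/R$. ∎

**Lemma 5.** *Step 3 at least halves the volume of $K$. The new set contains a ball of radius $s/(2\sqrt d)$, in the coordinates of that step, about the new centre. The norm $\phi$ changes by at most a polynomial factor.*

**Proof.** Since $K$ contains $|v|<1$, the first score is at least the current level. Thus $K(t)\subseteq K$.

Suppose that $K(t)$ contains a ball of radius $2s$ about $z$. Every cut obtained in Step 3 is valid for $K(t)$, and passes within $s$ of the current $v$, up to negligible error. Hence $\nu^t(z-v)\ge s/2$ at every step, and $|z-v|^2$ falls by at least $s^2/4$. As $|z|\le R$, this is impossible.

By John's theorem, $K(t)$ therefore has width at most $4ds$ in some direction. The width of $K$ in that direction is at least 2. The ratio of the volumes is thus at most $2d^2s=\frac12$.

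The new set contains the $2d$ points $v\pm se_i$ about its centre, up to rounding, and hence the stated ball. It also lies in $|v|\le R$. These two inclusions bound the new norm. ∎

**Proof of Theorem 1.** The level never decreases. It is therefore enough to analyse the run while $K$ contains a ball of radius $\epsilon$, and to show that this period ends within the iterations allowed.

Suppose that all the likely events occur. By Lemmas 4 and 5, the old record rounds the current norm within $D^{C_1+O(1)}$, after a known scaling. So Step 1 is valid, with the same polynomial bounds in every iteration.

Whenever Step 3 is executed, the ellipsoid $\{o+Pv:|v|\le R\}$ contains a ball of radius $\epsilon$. The least singular value of $P$ is then at least $\epsilon/R$. By Lemma 5, the new centre is at distance at least

$$r_0=\epsilon s/(2\sqrt d\,R)=2^{-O(L)}$$

from the boundary of the new set, in the original coordinates. The same holds initially.

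At such a time the polar set has volume at most $r_0^{-d}$ times that of the unit ball. It always has at least $2^{-d}$ times that volume. By Lemma 4, Step 2 can therefore make only $O(dL)$ consecutive moves. Each retains a fraction at least $1-1/(10d)$ of the distance to the boundary. This distance thus remains $2^{-O(L)}$, as Section 2.2 requires.

By Lemma 5, Step 3 is executed at most $dL+1$ times before $K$ ceases to contain a ball of radius $\epsilon$. So $O(d^2L^2)$ iterations suffice. The probability that some likely event fails is $O(d^2L^2D^{-3})<1/10$.

At most two records are held at once. Each regenerates its matrix directly from the oracle, without reference to any earlier record. The depth of nested regeneration is therefore bounded in terms of $\delta$. The time is polynomial, and the storage is $O(d^{1+\delta}L^2+h)$. ∎

## 7. Discussion and conclusions

For finite and semialgebraic programs with exactly solved sub-problems, polynomial convergence does not require the cutting planes to be kept. About $m^\delta$ vectors, together with further calls to the solver, can replace them.

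The ordering of the answers is essential. The hard sets in [3] are intersections of a few quadrics, so they have small complexity, but the oracle there may change its choice of cut from one iteration to the next. Solving each sub-problem to optimality in a fixed order removes that freedom.

The random string is a convenience when $h$ is small. The samples which are re-read enter only through Chebyshev's inequality and union bounds, so pairwise independence is enough. They can then be generated from $O(d(L+h)+L^2)$ stored random bits.

The method is not proposed for computation, since the exponent of its running time grows rapidly as $\delta$ decreases. Nothing has been proved here for deterministic algorithms, or for memory $d\cdot\operatorname{polylog}(d/\epsilon)$. Arbitrary convex functions are also not covered. The only obstacle there is Lemma 3, which bounds the scale at which second differences settle down.
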